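# A Shorter Proof of the Lifetime Guarantee for Data Aggregation in Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the AggregationTree algorithm of Xue, Cui and Nahrstedt, which routes the data of $K$ fixed-rate sensors to a base station without compression. Their main theorem states that the algorithm achieves a $(1-2\epsilon)$-approximation to the optimal lifetime with $O(K\epsilon^{-2}\log K)$ shortest path tree computations. We give a simpler, self-contained proof for $0<\epsilon<1$, with the same initial weights and with the final scaling used in their proof. The standard analysis combines three estimates on exponentials and logarithms. Ours uses one, a comparison of chord slopes, and applies it both to each sensor's weight and to the total weight. Two telescoping sums then give feasibility, the iteration bound and the approximation ratio. The proof needs no dual program, regret bound, Taylor estimate or decomposition of path flows into trees.

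**Keywords:** sensor network, network lifetime, fractional packing, multiplicative weights

## 1. Introduction

Sensors run on batteries, and each message they send or relay uses energy that cannot be restored. A routing schedule is therefore judged by its *lifetime*, the time for which all data can be delivered before some battery is empty. Xue, Cui and Nahrstedt [8] maximize the lifetime by applying the packing method of Garg and Könemann [4] to trees rooted at the base station. Their algorithm keeps a weight on each sensor, sends data along a shortest path tree, raises the weights of the sensors according to the energy they spent, and repeats.

The usual analysis treats the individual weights and their total differently. Each weight is bounded from below by a power of $1+\epsilon$. The total is bounded from above by a natural exponential. A second-order estimate of $\ln(1+\epsilon)$ then reconciles the two bases. In [8], a dual program and a procedure for converting path flows into tree flows are also used. This suggests two questions:

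- Can a single estimate handle both the individual weights and their total?
- Can the output be compared directly with the best routing over arbitrary paths?

We answer both positively. The idea is to write every growth factor as a power of $1+\epsilon$ and to add up the exponents. In each iteration, the exponent of a sensor's weight is at least the fraction of its battery spent. The exponent of the total weight is at most $1+\epsilon$ times the fraction of the optimum routed. These are the two sides of one elementary inequality, and the stopping rule bounds both sums of exponents.

Our contribution is this proof of Theorem 1 of [8]. The algorithm, the use of the total weight as a potential, and the counting of bottlenecks come from [4,8]. Replacing duality by an average over a feasible solution is also known; see Young [9,10]. The classical argument is already short, and we simplify it by removing steps while keeping its potential.

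Section 2 sets up the model. Section 3 gives the algorithm and the complete proof, and Section 4 treats several sinks. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2. Model and problem formulation

### 2.1. Network model

We use the model of [8]. The network is a directed graph whose nodes are the sensors $s_1,\ldots,s_K$ and a sink $d$. Every sensor has a path to $d$. Sensor $s_k$ has energy reserve $E_k>0$ and generates data at rate $D_k>0$, while the sink has unlimited energy. We choose the unit of time so that $\sum_k D_k=1$.

Moving one unit of data over a link $(n,n')$ costs the sender $c^t(n,n')>0$ and the receiver $c^r\ge 0$. Relays do not compress data.

Let $\mathcal P_i$ be the set of simple paths from $s_i$ to $d$. For such a path $P$, let $c_k(P)$ be the energy that $s_k$ spends per unit of data sent along $P$. It equals the cost of the outgoing link if $s_k$ is the source, that cost plus $c^r$ if $s_k$ is a relay, and zero if $s_k$ is not on $P$.

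### 2.2. Problem formulation: Flows on paths

With $f(P)\ge 0$ denoting the amount of data sent along $P$, the lifetime problem is

$$
\begin{aligned}
\mathbf P:\quad \text{maximize}\quad & T\\
\text{subject to}\quad & \sum_{P\in\mathcal P_i} f(P)\ge T D_i, && i=1,\ldots,K,\\
& \sum_{i}\sum_{P\in\mathcal P_i} c_k(P)f(P)\le E_k, && k=1,\ldots,K.
\end{aligned}
$$

Its optimal value $T^*$ is positive and finite.

## 3. Aggregation-tree-based algorithm

### 3.1. Problem reformulation: Flows on trees

An *aggregation tree* $S$ is a spanning tree directed toward $d$. It contains one path $P^i_S\in\mathcal P_i$ for each $i$. Routing along $S$ for one unit of time costs sensor $s_k$ the energy

$$c_k(S)=\sum_i D_i\,c_k(P^i_S)>0 .$$

The tree version of the problem, in variables $f(S)\ge0$, is

$$\mathbf S:\quad \text{maximize}\ \sum_S f(S)\quad\text{subject to}\quad \sum_S c_k(S)f(S)\le E_k,\quad k=1,\ldots,K.$$

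A solution of **S** gives a solution of **P** of the same value: for each $S$ and $i$, send $D_if(S)$ along $P^i_S$. Hence the optimum of **S** is at most $T^*$, and it suffices to compare the algorithm with $T^*$.

### 3.2. Algorithm

Each sensor $s_k$ carries a weight $w_k>0$, and the sink has weight zero. A link $(n,n')$ has length $w_n c^t(n,n')+w_{n'}c^r$, so a path $P$ to the sink has length $\sum_k w_kc_k(P)$. The *total weight* is

$$W=\sum_k E_kw_k .$$

*Table 1. The algorithm AggregationTree of [8].*

| Line | Step |
|---|---|
| 1 | $f\leftarrow0$; $\ w_k\leftarrow\beta/E_k$ for all $k$ |
| 2 | **while** $W<1$ |
| 3 | $\qquad S\leftarrow$ a shortest path tree toward $d$ for the current lengths |
| 4 | $\qquad e\leftarrow\min_k E_k/c_k(S)$; $\ f(S)\leftarrow f(S)+e$ |
| 5 | $\qquad w_k\leftarrow w_k(1+\epsilon\gamma_k)$ for all $k$, where $\gamma_k=e\,c_k(S)/E_k$ |
| 6 | **return** $f/\Lambda$, where $\Lambda=\log_{1+\epsilon}\frac{1+\epsilon}{\beta}$ |

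Here $\gamma_k$ is the fraction of its reserve that $s_k$ spends in the iteration. By the choice of $e$, every $\gamma_k$ lies in $[0,1]$ and at least one equals $1$.

On two points, Table 1 follows the proof in [8] rather than the pseudocode printed there. First, that pseudocode folds the weights into the costs, whereas we keep them separate. Second, its last line divides by $\log_{1+\epsilon}(1/\beta)=\Lambda-1$, while Lemma 2 and the proof of Theorem 1 in [8] divide by $\Lambda$. The divisor $\Lambda-1$ can give an infeasible output. For example, take $K=1$, $\epsilon=2/5$ and $\beta$ as in Theorem 1 below. The loop spends the whole reserve twice, but $\Lambda-1=3/2$.

### 3.3. Analysis

**Lemma 1.** For $q>1$ and $0\le x\le1$,

$$\frac xq\ \le\ \frac{q^x-1}{q-1}\ \le\ x .$$

*Proof:* The case $x=0$ is trivial. Since $q^t$ is convex in $t$, the chord slope $(q^t-1)/t$ increases with $t\neq0$. Its value at $t=x$ therefore lies between its values at $t=-1$ and $t=1$, which are $(q-1)/q$ and $q-1$. □

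**Lemma 2.** For any positive weights, a shortest path tree $S$ satisfies $T^*\sum_k w_kc_k(S)\le W$.

*Proof:* Let $l_i$ be the distance from $s_i$ to $d$, which is the length of $P^i_S$. An optimal solution $f^*$ of **P** sends at least $T^*D_i$ units from $s_i$, along paths of length at least $l_i$, and spends at most $E_k$ at $s_k$. Thus

$$T^*\sum_k w_kc_k(S)=\sum_i T^*D_i\,l_i\le\sum_i\sum_{P\in\mathcal P_i}f^*(P)\sum_k w_kc_k(P)\le\sum_k w_kE_k. \qquad\square$$

As in [8], arithmetic operations have unit cost, and $T_{spt}$ denotes the time needed to compute a shortest path tree.

**Theorem 1.** Let $0<\epsilon<1$ and $\beta=\frac{1+\epsilon}{((1+\epsilon)K)^{1/\epsilon}}$. Then **AggregationTree** returns a feasible solution of **S** of value at least

$$\frac{1-\epsilon}{1+\epsilon}\,T^*\ \ge\ (1-2\epsilon)\,T^* .$$

In particular, it computes a $(1-2\epsilon)$-approximation for both **S** and **P**. It performs fewer than $\frac K\epsilon+\frac K{\epsilon^2}\log_2K$ iterations, and for $K\ge2$ its running time is $O(\frac K{\epsilon^2}\log K\cdot T_{spt})$.

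*Proof:* Put $q=1+\epsilon$. The choice of $\beta$ means that $q^{\epsilon\Lambda}=qK$. So each $E_kw_k$ starts at $\beta=q^{1-\Lambda}$, and $W$ starts at $K\beta=q^{-(1-\epsilon)\Lambda}$.

An iteration multiplies each $w_k$, and hence also $W$, by a factor between $1$ and $q$. Write these factors as $q^{x_k}$ and $q^x$. By Line 5, $W$ increases by $\epsilon e\sum_k w_kc_k(S)$, where the weights are those at the start of the iteration. Lemmas 1 and 2 give

$$\gamma_k=\frac{q^{x_k}-1}{\epsilon}\le x_k,
\qquad\qquad
\frac xq\le\frac{q^x-1}{\epsilon}=\frac{e\sum_k w_kc_k(S)}{W}\le\frac e{T^*}. \tag{1}$$

We now add these inequalities. Sums without an index run over the iterations performed so far.

An iteration begins only when $W<1$, so $E_kw_k\le W<q$ at all times. Since $E_kw_k$ started at $q^{1-\Lambda}$,

$$\sum\gamma_k\le\sum x_k<\Lambda\qquad\text{for every }k. \tag{2}$$

The flow $f$ spends energy $E_k\sum\gamma_k$ at $s_k$, so $f/\Lambda$ is feasible. Every iteration has some $\gamma_k=1$, so (2) also shows that there are fewer than $K\Lambda$ iterations.

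At termination, $W$ has risen from $q^{-(1-\epsilon)\Lambda}$ to at least $1$. Hence

$$(1-\epsilon)\Lambda\le\sum x\le\frac q{T^*}\sum e. \tag{3}$$

The returned value $\frac1\Lambda\sum e$ is therefore at least $\frac{1-\epsilon}{1+\epsilon}T^*$.

It remains to express $K\Lambda$ iterations as a running time. Lemma 1 with base $2$ gives $2^\epsilon\le q$, so

$$\Lambda=\frac{1+\log_qK}{\epsilon}\le\frac1\epsilon+\frac{\log_2K}{\epsilon^2}.$$

If $s_k$ has parent $n$ in $S$ and the sensors of its subtree have total rate $B_k$, then $c_k(S)=B_kc^t(s_k,n)+(B_k-D_k)c^r$. One pass from the leaves computes all these costs. Storing $f$ as a list of pairs $(S,e)$, an iteration takes time $T_{spt}+O(K)=O(T_{spt})$. □

Letting $\epsilon\to0$ shows that **S** and **P** have the same optimal value. This equality, for which [8] introduces a separate conversion procedure, is thus a consequence of the theorem.

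## 4. Multi-sink data aggregation

Suppose that there are several sinks, all with unlimited energy, and that data may be delivered to any of them. Redirecting the last hop of a path to the sink that is cheapest for its sender increases no sensor's consumption. We may therefore merge the sinks into one node, keeping each sensor's cheapest link to a sink, without changing the optimal lifetime.

The merge takes one pass over the links. Section 2 allows arbitrary positive transmission costs, so Theorem 1 applies to the merged network. Separating the sinks again turns each tree into a forest rooted at the sinks. This recovers the multi-sink guarantee of [8], with the same ratio and iteration bound.

## 5. Related works

Young [9] showed how to solve packing problems by building a solution from zero under exponential weights. Garg and Könemann [4] introduced the bottleneck step of Line 4, which makes the iteration bound independent of the coefficients. The value of $\beta$ and the final scaling also come from their work. Fleischer [3] and Karakostas [5] reduced the dependence on the number of commodities, and both use one shortest path tree for commodities with a common source. Chang and Tassiulas [2] applied the method to network lifetime, and Stanford and Tongngam [7] applied it to a model in which relays merge packets.

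Three earlier analyses are closest to ours. The proof in [8] follows that of Garg and Könemann. Arora, Hazan and Kale [1] derive a guarantee for the same update rule from a general regret bound, whose proof contains the analytic work. Young [10] treats mixed packing and covering with a different algorithm and obtains accuracy $1+O(\epsilon)$. He tracks the logarithm of the total weight step by step and averages over a feasible solution, and we use both ideas. Table 2 lists what each argument needs for feasibility and the approximation ratio.

*Table 2. Comparison of analyses. All four also use an inequality of the kind in Lemma 2.*

| Analysis | Analytic estimates | Other tools |
|---|---|---|
| Garg and Könemann [4]; Xue et al. [8] | $(1+\epsilon)^z\le1+\epsilon z$; $\ 1+z\le\exp z$; $\ \ln(1+\epsilon)\ge\epsilon-\epsilon^2/2$ | Dual program; in [8], conversion of paths to trees |
| Arora et al. [1] | The same first two, and a second-order bound on the logarithm | Regret theorem, which contains these estimates |
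| Young [10] | $\ln(1+z)\le z$, and second-order bounds on $\exp(\pm z)$ | Reduction of optimization to feasibility |
| This paper | Lemma 1 | None |

Neither of our lemmas is new by itself. Lemma 2 is the familiar averaging step behind weak duality. Lemma 1 is a form of Bernoulli's inequality, and its right half is the first estimate in Table 2. The simplification comes from noticing that the left half, supplied by the same chord comparison, replaces both of the other estimates. The analysis then stays in base $1+\epsilon$. The exponential recurrence and the closing calculation with quotients of logarithms are replaced by the sum (3). We are not aware of an earlier analysis of this algorithm in this form.

The ratio $\frac{1-\epsilon}{1+\epsilon}$ is slightly better than the $1-2\epsilon$ stated in [8], but it is not a new bound. The classical calculation, stopped before its Taylor estimate, gives the sharper ratio $(1-\epsilon)\ln(1+\epsilon)/\epsilon$.

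## 6. Conclusion

We have proved the approximation and running time guarantees of AggregationTree from one convexity inequality and one averaging step. Applied to the weight of each sensor, the inequality gives feasibility and termination. Applied to the total weight, it gives the approximation ratio, measured directly against the best routing over arbitrary paths.
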